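\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\newcommand{\norm}[1]{\left\|#1\right\|}
\def\R{\mathbb{R}}\def\sP{\mathbb{P}}\def\sK{\mathbb{K}}\def\sF{\mathbb{F}}
\def\gO{\mathcal{O}}\def\gS{\mathcal{S}}\def\gT{\mathcal{T}}\def\gX{\mathcal{X}}\def\gC{\mathcal{C}}
\def\vb{\bm{b}}\def\vc{\bm{c}}\def\ve{\bm{e}}\def\vp{\bm{p}}\def\vu{\bm{u}}\def\vv{\bm{v}}
\def\vw{\bm{w}}\def\vx{\bm{x}}\def\vy{\bm{y}}\def\vz{\bm{z}}\def\vmu{\bm{\mu}}
\def\mA{\bm{A}}\def\mB{\bm{B}}\def\mE{\bm{E}}\def\mF{\bm{F}}\def\mH{\bm{H}}\def\mI{\bm{I}}
\def\mJ{\bm{J}}\def\mP{\bm{P}}\def\mX{\bm{X}}\def\mY{\bm{Y}}\def\mZ{\bm{Z}}
\def\eps{\epsilon}

\begin{document}
\title{The Convergence Order of Quasi-Newton Methods and the Exponent of Matrix Multiplication}
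\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast a method for $n$ nonlinear equations can converge if it sees the whole Jacobian but spends only $O(n^2)$ operations per iteration, as the greedy Broyden's method does. We consider methods that do arbitrary arithmetic on Jacobians and apply the results to a bounded number of vectors per iteration. They may use secant updates, randomization and unlimited memory. We prove that any convergence order $\rho>1$ independent of $n$ costs $\Omega(n^{\omega})$ operations per iteration, where $\omega$ is the exponent of matrix multiplication. This matches the exponent of Newton's method. Hence a dimension-free order is possible at cost $n^{2+o(1)}$ if and only if $\omega=2$. If $\omega>2$, the best order at this cost lies between $1+n^{-(\omega-2)-o(1)}$ and $1+n^{-\frac25(\omega-2)+o(1)}$. The main step is a lower bound on the cost of preconditioning a linear system.
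\end{abstract}

\section{Introduction}

We study the local solution of
\begin{equation}\label{eq:obj}
\mF(\vx)=\bm 0,
\end{equation}
where $\mF:\R^n\to\R^n$ has Jacobian $\mJ(\vx)$. Newton's method converges with order two, at the price of a linear solve in every iteration. Quasi-Newton methods take the cheaper step
\[ \vx_{k+1}=\vx_k-\mB_k^{-1}\mF(\vx_k) \]
and maintain $\mB_k^{-1}$ in $O(n^2)$ operations. Their known orders tend to one as the dimension grows. The guarantee is $2^{1/(2n)}$ for Broyden's method \cite{broyden,gay} and $1+\Theta(\ln n/n)$ for the adjoint Broyden method \cite{gsw}.

Ye, Lin and Zhang \cite{ylz} introduced greedy and random Broyden's methods, which copy one column of the current Jacobian into $\mB_k$ in each iteration. They proved that $\mB_k$ converges to the Jacobian at the solution and that the error is eventually $\exp(-\Omega(k^2/n))$. They ended by asking whether a quasi-Newton method can be faster than the greedy one.

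The greedy rule gives this question a particular meaning. To select its column, it inspects all $n^2$ entries of the Jacobian. It therefore has the same information as Newton's method, and only the arithmetic budget separates the two. Oracle lower bounds cannot see this difference. As far as we know, no earlier result excludes a better rule that converges quadratically on the same budget.

We show that the answer is governed by the exponent $\omega$ of matrix multiplication. Our contributions are the following.
\begin{enumerate}
\item We prove that every fixed order $\rho>1$ requires $\Omega(n^\omega)$ operations per iteration, even for maps arbitrarily close to the identity. The bound holds for all methods that use the Jacobians, and whatever is computed from them, through $O(1)$ matrix-vector products or triangular solves per iteration. In this class, Newton-like convergence at cost $n^{2+o(1)}$ is equivalent to $\omega=2$.
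\item We bound the best order at quadratic cost from both sides. For $\omega>2$ it is $1+n^{-\Theta(\omega-2)}$. The positive side is an elementary method whose matrices converge to the Jacobian and whose order is at least $1+n^{-1/4-o(1)}$.
\item We prove a lower bound for preconditioning. For a system $(\mA_0+\eps\mE)\vy=\vb$ with $\mA_0$ known, $Q$ Richardson steps give error $O(\eps^{Q+1})$. Reaching error $\eps^{3Q+2}$ with $Q$ products, as $\eps\to0$, requires $\Omega(n^\omega Q^{-2\omega/3})$ operations of preprocessing.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} sets up the cost model. Section~\ref{sec:main} presents the method and the main results. Section~\ref{sec:analysis} proves them from lemmas whose proofs are in the appendix. Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

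Explicit superlinear rates were obtained for greedy updates in minimization by Rodomanov and Nesterov \cite{rn}, and for the classical Broyden's method by Lin, Ye and Zhang \cite{lyz}. The methods of \cite{ylz} were followed by block \cite{block} and Gauss--Newton \cite{liuluo} variants. Recently, Kumada, Marumo and Takeda \cite{kmt} determined the best curvature pair for a BFGS update. With exact eigenvectors, their method attains the order given by $\rho^n=\rho^{n-1}+1$, which is again $1+\Theta(\ln n/n)$. These results give guarantees for particular updates.

Reusing an inverse for many steps goes back to Shamanskii \cite{shamanskii}; see also \cite{brent,lazy}. Refreshing second-order information while the iteration proceeds is familiar from asynchronous Newton methods \cite{fr}. Our algorithm only combines these ideas with fast inversion \cite{strassen}. The new part of this paper is the lower bound.

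Kung \cite{kung} showed that a rational iteration with $T$ multiplications and divisions has order at most $2^T$, which gives no restriction when $T\ge n^2$. Lower bounds for linear systems in the matrix-vector model \cite{dem,shamir} do not allow computation on the entries of the matrix. In algebraic complexity, inversion, the determinant \cite{bs} and every nonzero multiple of the determinant \cite{andrews} are as hard as matrix multiplication. An iterative method need not compute any of these for the current Jacobian. The best known bound on the exponent is $\omega\le 9/4$ \cite{openai,li}.

Our proof borrows two general ideas. Differentiating along the level sets of real-valued messages goes back to Abelson \cite{abelson}. Running many queries against one memory is used in lower bounds for data structures \cite{pt}. The last step is Sch\"onhage's theorem on partial matrix products \cite{schonhage}.

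\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\ve_1,\dots,\ve_n$ for the coordinate vectors. The norm $\norm{\cdot}_{C^2}$ is the largest of the suprema over $\R^n$ of a map and of its first two derivatives. For a solution $\vx^*$ of Eq.~\eqref{eq:obj}, put $\mJ_*=\mJ(\vx^*)$ and $r_k=\norm{\vx_k-\vx^*}$.

A run \emph{converges with order} $\rho>1$ if $r_k\to0$, if $r_{k+1}\le\Lambda r_k$ for all $k$ and some finite $\Lambda$ that may depend on the run, and if
\[ \liminf_{k\to\infty}\big(\ln(1/r_k)\big)^{1/k}\ge\rho . \]
This is R-order at least $\rho$, with unbounded jumps away from the solution excluded.

The exponent $\omega\in[2,3]$ is the infimum of all $\beta$ such that $n\times n$ matrices can be multiplied in $O(n^\beta)$ arithmetic operations. It is the same over all fields of characteristic zero \cite[Chapter 15]{bcs}.

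\subsection{Two Assumptions}

We use the smoothness and nondegeneracy conditions of \cite{ylz}.

\begin{assume}\label{ass:lip}
The map $\mF$ is continuously differentiable and $\norm{\mJ(\vx)-\mJ_*}\le M\norm{\vx-\vx^*}$ for all $\vx$.
\end{assume}

\begin{assume}\label{ass:reg}
The matrix $\mJ_*$ is invertible. We put $c=\norm{\mJ_*^{-1}}$.
\end{assume}

Our hard instances satisfy $\norm{\mF-\mathrm{id}}_{C^2}\le\gamma$ with $\gamma$ as small as we wish. They meet both assumptions. With $\vx_0=\bm0$ and initial matrix $\mI_n$, they also meet the initial conditions of \cite{ylz}. We say that a method has \emph{local order} $\rho$ if, for some $\gamma>0$, it converges from $\vx_0=\bm0$ with order $\rho$ on every such $C^2$ map (almost surely, if it is randomized).

\subsection{The Cost Model}

We work in exact real arithmetic. Numbers computed from Jacobians alone are kept in \emph{matrix registers}. Numbers that also involve residuals or iterates are kept in \emph{vector registers}. Arbitrary real constants may be placed in either kind, and no register is erased. There are four kinds of steps.
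\begin{itemize}
\item A \emph{matrix operation} applies $+,-,\times$ or $/$ to two matrix registers and stores the result in a new matrix register.
\item A \emph{vector operation} does the same with vector registers.
\item A \emph{read} stores $\sum_i c_iw_i$ in a new vector register, where the $c_i$ are vector registers and the $w_i$ are matrix registers.
\item A \emph{test} finds the sign of any register. All later steps may depend on its outcome.
\end{itemize}
The \emph{length} of a computation is its number of steps plus the number of terms in its reads.

\begin{defn}\label{def:method}
In iteration $k$, a \emph{$(T,q)$-method} receives $\mJ(\vx_k)$ in matrix registers and $\mF(\vx_k)$ in vector registers. It produces $\vx_{k+1}$ in vector registers, using at most $T$ matrix operations and $qn$ reads. The lengths of its iterations have a common bound, which may be arbitrarily large. In a randomized method, the steps and constants depend measurably on a random seed independent of $\mF$.
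\end{defn}

Multiplying a stored $n\times n$ matrix or its transpose by a vector takes $n$ reads, and a triangular solve takes $O(n)$. Vector operations are not charged, so secant matrices can be maintained for free. In particular:
\begin{itemize}
\item Both classical Broyden's methods and Anderson acceleration of fixed depth need no reads.
\item The greedy, random and adjoint Broyden methods have $T=O(n^2)$ and $q=O(1)$.
\item Newton's and Shamanskii's methods have $q=O(1)$, with $T$ the cost of a factorization.
\item Newton--Krylov methods with a bounded number of inner steps have $q=O(1)$. Here $T$ pays for an explicit or factored preconditioner built from the Jacobians.
\end{itemize}

For linear systems, an \emph{$(s,Q)$-solver} is a program that receives $\mA$ in matrix registers and $\vb$ in vector registers. It returns $\hat\vy$ in vector registers after at most $s$ matrix operations and $Qn$ reads. Division by zero counts as failure.

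\section{Convergence Order under an Arithmetic Budget}\label{sec:main}

\subsection{Algorithm Description}

Fix a program without tests that inverts every nonsingular real $n\times n$ matrix in $I(n)\le n^{\omega+o(1)}$ operations. One is given by $\mA^{-1}=(\mA^\top\mA)^{-1}\mA^\top$ and the block recursion of \cite{strassen}, since every block that has to be inverted is positive definite. Algorithm~\ref{alg} spreads this program over $p$ iterations and uses the previous inverse in the meantime.

\begin{algorithm}[ht]
\caption{Quasi-Newton Method with Background Inversion}\label{alg}
\begin{algorithmic}[1]
\STATE Input: a point $\vx_0$, a matrix $\mH=\tilde\mB^{-1}$ and a period $p\ge1$.
\FOR{$k\ge0$}
\STATE If $p$ divides $k$, start the inversion program on $\mJ(\vx_k)$.
\STATE Execute up to $\lceil I(n)/p\rceil$ further operations of that program.
\STATE If $p$ divides $k+1$, replace $\mH$ by its output.
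\STATE Set $\mH_k=\mH$ and $\vx_{k+1}=\vx_k-\mH_k\mF(\vx_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $\mB_k=\mH_k^{-1}$. For $p=1$ this is Newton's method. For $p=\lceil I(n)/n^2\rceil$ it is an $(n^2,1)$-method, and every iteration takes $O(n^2)$ operations in total.

\subsection{Motivation}

Near the solution, a Newton step is a system $\mA\vy=\vb$ with $\mA=\mA_0+\eps\mE$, where $\mA_0$ is an old Jacobian that may be completely processed. Richardson's iteration preconditioned by $\mA_0^{-1}$ reaches any fixed power of $\eps$ in $O(n^2)$ operations, so no fixed power is hard by itself. But the power grows only linearly with the number of products, whereas an order above one needs exponential growth. We show that faster growth forces a matrix product into the preprocessing.

Freeze the results of the first $i$ reads. The matrices $\mE$ that remain possible form a set defined by \emph{linear} equations in the matrix registers. Its curvature therefore comes from the Hessians of those registers, which form a tensor of rank at most $2s$.

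If the solver is much faster than Richardson's iteration, then for some $i$ it knows many components $\vz^\top\vy$ of the solution very accurately, while $\vy$ can still move in many directions $\vu$. This forces the curvature to contain the form $\vz^\top\mA^{-1}\mX\vu$, where $\mX$ is a tangent direction. That form is a matrix-vector product. The matrix registers do not depend on $\vb$, so the same Hessians contain such products for many right-hand sides at once. Together these make a product of two matrices.

\subsection{Main Results}

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{ass:lip} and \ref{ass:reg} hold, and let $c\|\tilde\mB-\mJ_*\|\le\frac14$ and $cMr_0\le\frac14$. Let $\rho>1$ solve $\rho^{2p-1}=\rho^{2p-2}+1$. Then $\rho\ge(2p)^{1/(4p)}$, Algorithm~\ref{alg} is well defined, and
\[ r_{k+1}\le \tfrac12 r_k,\qquad r_k\le 2^{1-\rho^k}r_0\qquad(k\ge0). \]
Moreover, $c\norm{\mB_k-\mJ_*}\le2^{-1-\rho^{k-2p+2}}$ for $k\ge p-1$.
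\end{thm}

Our main theorem limits every method of Definition~\ref{def:method}.

\begin{thm}\label{thm:lower}
Let $T\ge n^2$, $q\ge0$ and $t\ge1$ be integers. Put $Q=t(q+1)$ and suppose that
\begin{equation}\label{eq:budget}
2tT<(n/24)^{\omega}\,Q^{-2\omega/3}.
\end{equation}
For every $\gamma>0$ there is a random $C^2$ map $\mF$, with $\norm{\mF-\mathrm{id}}_{C^2}\le\gamma$ and a unique zero, that has the following property. For every $(T,q)$-method and every fixed $\vx_0$, almost surely the run does not converge with any order
\[ \rho>(12Q+16)^{1/t}. \]
\end{thm}

\begin{corollary}\label{cor}
Consider $(T,q)$-methods with $T\ge n^2$ and $q\ge1$, as $n\to\infty$.
\begin{enumerate}
\item[(a)] For fixed $q$ and $\rho\in(1,2]$, local order $\rho$ requires $T=\Omega(n^\omega)$, and $T=n^{\omega+o(1)}$ suffices.
\item[(b)] If $\omega>2$, $T=n^{2+o(1)}$ and $q=n^{o(1)}$, the supremum $\rho_*$ of the attainable local orders satisfies
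\[ n^{-(\omega-2)-o(1)}\le\rho_*-1\le n^{-\frac{3}{3+2\omega}(\omega-2)+o(1)}. \]
\item[(c)] There are methods with $T=n^{2+o(1)}$, $q=n^{o(1)}$ and local order bounded away from one if and only if $\omega=2$.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:lower} rests on the following result about preconditioning.

\begin{thm}\label{thm:linear}
Let $s\ge n^2$ and $Q\ge1$ be integers with $2s<(n/24)^\omega Q^{-2\omega/3}$. Let $\mE$ and $\vb$ be independent and uniform in the Frobenius unit ball of $\R^{n\times n}$ and the unit ball of $\R^n$. Put $\mA=\mA_0+\eps\mE$. For every $S$,
\[ \lim_{\eps\downarrow0}\ \sup\ \sP\left(\norm{\hat\vy-\mA^{-1}\vb}\le\eps^{3Q+2}\right)=0, \]
where the supremum is over all $\mA_0$ with $\norm{\mA_0-\mI_n}\le\frac12$ and all $(s,Q)$-solvers of length at most $S$. In particular, the constants of the solver may depend on $\mA_0$ and $\eps$.
\end{thm}

\subsection{Comparison of Rates}

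The table lists guarantees for $O(n^2)$ operations per iteration.
\begin{center}
\begin{tabular}{ll}
\toprule
Method & Guarantee\\
\midrule
Greedy and random Broyden \cite{ylz} & error $\exp(-\Omega(k^2/n))$ for large $k$\\
Classical Broyden \cite{gay} & order $1+\Theta(1/n)$\\
Adjoint Broyden \cite{gsw} & order $1+\Theta(\ln n/n)$\\
Algorithm~\ref{alg} & order $1+n^{-(\omega-2)-o(1)}$\\
\midrule
Every $(O(n^2),O(1))$-method, if $\omega>2$ & order at most $1+n^{-\frac25(\omega-2)+o(1)}$\\
\bottomrule
\end{tabular}
\end{center}
The last row uses $3/(3+2\omega)\ge2/5$, which follows from $\omega\le9/4$. Algorithm~\ref{alg} needs full Jacobians, as the greedy method does. The classical, random and adjoint methods do not.

The results can also be read without any hypothesis on $\omega$. At quadratic cost, the order $1+n^{-\beta}$ is attained for every $\beta>1/4$. Attaining it for some $\beta<1/10$ would prove $\omega<9/4$. These statements concern asymptotic operation counts, and we make no claim about practical running times.

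\section{Analysis}\label{sec:analysis}

\subsection{The Rate of Algorithm~\ref{alg}}

We use the usual one-step estimate; compare \cite{ylz}.

\begin{lemma}\label{lem:step}
If $\beta=c\norm{\mB_k-\mJ_*}<1$, then $\mB_k$ is invertible and $r_{k+1}\le\frac{\beta+cMr_k/2}{1-\beta}\,r_k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume the bounds on $r_0,\dots,r_k$. If $k<p-1$, then $\mB_k=\tilde\mB$, and Lemma~\ref{lem:step} gives $r_{k+1}\le r_k/2\le2^{-\rho^{k-2p+2}}r_k$. Otherwise $\mB_k=\mJ(\vx_i)$ for some $i$ with $\max\{0,k-2p+2\}\le i\le k$. Then
\[ c\norm{\mB_k-\mJ_*}\le cMr_i\le2^{-1-\rho^i}\le\tfrac14,\qquad r_{k+1}\le2cMr_ir_k\le2^{-\rho^i}r_k. \]
In both cases the induction continues, because $\rho^k+\rho^{k-2p+2}=\rho^{k+1}$. Every Jacobian given to the inversion program is within $1/(4c)$ of $\mJ_*$, so it is invertible.

Finally, put $y=\rho^{2p-1}$. Then $1=y(1-1/\rho)\le y\ln\rho$, so $2p-1\le y\ln y\le y^2-1$. Hence $\rho^{4p-2}\ge2p$.
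\end{proof}

\subsection{The Cost of Preconditioning}

Let $s$ and $Q$ satisfy the hypotheses of Theorem~\ref{thm:linear}, and suppose that its conclusion fails. Put
\[ m=3Q+2,\quad N=Qn,\quad h=\lceil n/4\rceil,\quad d=\left\lfloor\frac{n}{96Q(Q+1)}\right\rfloor,\quad K=3Qd. \]
The hypotheses and $\omega\le3$ give $n>2\cdot24^3Q^2$. Hence $d\ge n/(384Q^2)\ge1$, and
\begin{equation}\label{eq:sizes}
K(N+n)\le n^2/32,\qquad 2s<(dn^2/32)^{\omega/3}.
\end{equation}
We first remove the tests and turn $\eps$ into a formal variable.

\begin{lemma}\label{lem:formal}
There are an integer $\kappa\ge1$, a matrix $\mA_0$ invertible over $\R[[\tau]]$, and an $(s,Q)$-solver without tests and with constants in $\R((\tau))$, such that the following holds. Put $\eps=\tau^\kappa$ and let the entries of $\mE$ and $\vb$ be indeterminates. On the input $(\mA,\vb)$ with $\mA=\mA_0+\eps\mE$, the solver runs in the field $\R(\mE,\vb)((\tau))$ without dividing by zero, and
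\[ \hat\vy-\mA^{-1}\vb\in\eps^m\,\R(\mE,\vb)[[\tau]]^n. \]
\end{lemma}

We add zero reads so that there are exactly $N$, and run this solver on $K+1$ vectors of indeterminates $\vb_0,\dots,\vb_K$. Put
\[ \sK=\R(\mE,\vb_0,\dots,\vb_K),\qquad\sF=\sK((\tau)),\qquad\gO=\sK[[\tau]]. \]
The \emph{reduction} of an array over $\gO$ is its value at $\tau=0$, denoted by a bar. For a subspace $\gS\subseteq\sF^{n\times n}$, put $\gS^\circ=\gS\cap\gO^{n\times n}$. The quotient $\gO^{n\times n}/\gS^\circ$ is torsion-free, so $\gS^\circ$ is a direct summand and its reduction has dimension $\dim\gS$.

The partial derivatives $\partial_{ij}=\partial/\partial E_{ij}$ act on $\sF$ coefficient by coefficient, so they preserve every $\tau^l\gO$. For $\mX,\mY\in\sF^{n\times n}$ and $g\in\sF$, write
\[ \partial_{\mX}=\sum_{i,j}X_{ij}\partial_{ij},\qquad g''[\mX,\mY]=\sum_{i,j,i',j'}X_{ij}Y_{i'j'}\,\partial_{ij}\partial_{i'j'}g. \]

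Let $\vw$ list all matrix registers, including the entries of $\mA$. It is the same in all $K+1$ runs. In run $\alpha$, the $j$th read is $\vc_{\alpha j}^\top\vw$ for some vector $\vc_{\alpha j}$, and the exact solution is $\vy_\alpha=\mA^{-1}\vb_\alpha$. We have
\begin{equation}\label{eq:dy}
\partial_{\mX}\vy_\alpha=-\eps L_\alpha(\mX),\qquad\text{where }L_\alpha(\mX)=\mA^{-1}\mX\vy_\alpha.
\end{equation}
Define
\[ \gT_\alpha^i=\{\mX:\vc_{\alpha j}^\top\partial_{\mX}\vw=0\text{ for all }j\le i\},\qquad\gT_\alpha^*=\gT_\alpha^N\cap\ker L_\alpha. \]
Thus $\gT_\alpha^i$ consists of the directions that the first $i$ reads do not see.

Call a subspace $\gS$ \emph{stationary} if there is a finite set $\gC$ of vectors such that
\[ \gS=\{\mX:\vc^\top\partial_{\mX}\vw=0\text{ for all }\vc\in\gC\},\qquad\partial_{\mX}\vc=\bm0\text{ for all }\mX\in\gS,\ \vc\in\gC. \]

\begin{lemma}\label{lem:stationary}
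The spaces $\gT_\alpha^i$ and $\gT_\alpha^*$, and all their intersections, are stationary. Moreover, $L_\alpha((\gT_\alpha^N)^\circ)\subseteq\eps^{m-1}\gO^n$.
\end{lemma}

The next lemma finds a matrix-vector product in the Hessians of the matrix registers.

\begin{lemma}\label{lem:curv}
Let $\gS$ be stationary, and let $\vz\in\gO^n$ satisfy $\vz^\top L_\alpha(\gS^\circ)\subseteq\tau^l\gO$. There is a vector $\vmu$ over $\sF$ such that, for all $\mX,\mY\in\gS^\circ$ with $L_\alpha(\mX)=\bm0$,
\[ \vmu^\top\vw''[\mX,\mY]+\eps\,\vz^\top\mA^{-1}\mX L_\alpha(\mY)\in\tau^l\gO. \]
\end{lemma}

We now count the directions in which $\vy_\alpha$ is still uncertain. For an integer $a\ge0$, let $\nu_\alpha(\gS,a)$ be the largest number of vectors $\vu\in\gO^n$ that satisfy $\eps^a\vu\in L_\alpha(\gS^\circ)$ and have linearly independent reductions. It is nondecreasing in $\gS$. For $0\le i\le N$ and $0\le D\le K$, put
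\[ f(i,D,a)=\nu_0\big(\gT_0^i\cap\gT_1^*\cap\dots\cap\gT_D^*,\ a\big). \]
A permutation of $\vb_0,\dots,\vb_K$ induces an automorphism of $\sF$ that preserves $\gO$, fixes $\tau$ and $\vw$, and commutes with every $\partial_{ij}$. Hence the labels $0,\dots,D$ in this definition may be replaced by any $D+1$ distinct labels.

\begin{lemma}\label{lem:count}
The following statements hold.
\begin{enumerate}
\item[(i)] $f(i+1,D,a)\ge f(i,D,a)-1$ for $i<N$.
\item[(ii)] $f(0,K,0)\ge h$.
\item[(iii)] For every subspace $\gS$, there are $n-\nu_\alpha(\gS,a)$ vectors $\vz\in\gO^n$ with independent reductions and $\vz^\top L_\alpha(\gS^\circ)\subseteq\tau\eps^a\gO$.
\end{enumerate}
\end{lemma}

The key lemma uses the budget $s$. It says that if a quarter of the directions are uncertain at one scale, then about three quarters are uncertain at the next.

\begin{lemma}\label{lem:gap}
If $D+d\le K$ and $f(i,D+d,a)\ge h$, then $f(i,D,a+1)>n-h$.
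\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Put $\Delta=n-2h+1$, so that $\Delta\ge n/3$, and put $i_a=\min\{a\Delta,N\}$. We claim that
\[ f(i_a,K-ad,a)\ge h\qquad(0\le a\le3Q). \]
The case $a=0$ is Lemma~\ref{lem:count}(ii). If the claim holds for some $a<3Q$, then Lemma~\ref{lem:gap} gives $f(i_a,K-(a+1)d,a+1)\ge n-h+1$. At most $\Delta$ applications of Lemma~\ref{lem:count}(i) give the claim for $a+1$.

For $a=3Q$ we obtain $f(N,0,3Q)\ge h$. But $L_0((\gT_0^N)^\circ)\subseteq\eps^{3Q+1}\gO^n$ by Lemma~\ref{lem:stationary}, so $f(N,0,3Q)=0$. This is a contradiction.
\end{proof}

\subsection{From Linear Systems to the Convergence Order}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We place independent linear systems in nested balls, and show that the method needs more than $t$ iterations for most of them.

\emph{The instance.} Put $m=3Q+2$ and $\Gamma=4m+8=12Q+16$, and let $\ell$ be a large constant. For $j\ge0$, draw $\theta_j$ uniformly from $[1,2]$ and $(\mE_j,\vb_j)$ as in Theorem~\ref{thm:linear}, all independently. Starting from $\mA_0=\mI_n$ and $\vz_0=\bm0$, define
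\[ \delta_j=e^{-\theta_j\ell\Gamma^j},\quad\eps_j=\delta_j^2,\quad\mA_{j+1}=\mA_j+\eps_j\mE_j,\quad\vz_{j+1}=\vz_j+\eps_j^2\mA_{j+1}^{-1}\vb_j. \]
Then $\delta_{j+1}\le\eps_j^{m+2}$. Let $U_j$ be the open ball with center $\vz_j$ and radius $\delta_j$, and let $U_j'$ be the concentric open ball of half that radius. For large $\ell$ we have $\norm{\mA_j-\mI_n}\le\frac12$ and $U_{j+1}\subseteq U_j'$. The centers converge to a point $\vx^*$ with $\norm{\vx^*-\vz_j}\le4\delta_j^4\le\delta_j/2$.

Fix a smooth function $\chi$ that equals one for $\norm{\vx}\le\frac12$ and zero for $\norm{\vx}\ge1$. Put
\[ \mF_j(\vx)=\vx+\sum_{i<j}\chi\Big(\frac{\vx-\vz_i}{\delta_i}\Big)\big(\eps_i\mE_i(\vx-\vz_i)-\eps_i^2\vb_i\big),\qquad\mF=\lim_{j\to\infty}\mF_j. \]
The $i$th term has $C^2$ norm $O(\delta_i)$. For large $\ell$, therefore, $\mF$ is $C^2$ and $\norm{\mF-\mathrm{id}}_{C^2}\le\min\{\gamma,\frac12\}$. By induction,
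\begin{equation}\label{eq:affine}
\mF_{j+1}(\vx)=\mA_{j+1}(\vx-\vz_j)-\eps_j^2\vb_j=\mA_{j+1}(\vx-\vz_{j+1})\qquad(\vx\in U_j').
\end{equation}
So $\vx^*$ is a zero of $\mF$, and it is unique because $\mF-\mathrm{id}$ is a contraction. Outside $U_j$, the maps $\mF$ and $\mF_j$ agree together with their Jacobians.

Let $k_j$ be the first $k$ with $\vx_k\in U_j$. The sequence $k_j$ is nondecreasing. The runs on $\mF$ and $\mF_j$ coincide until $\vx_{k_j}$ has been computed, and the run on $\mF_j$ is independent of $(\theta_j,\mE_j,\vb_j)$.

\emph{Two unlikely events.} Let $G_j$ be the event that the run on $\mF_j$ has an iterate of index $k\le tj$ with $e^{-j}\delta_j<\norm{\vx_k-\vz_j}<\delta_j$. For each iterate, this confines $\theta_j$ to an interval of length $j/(\ell\Gamma^j)$. Hence $\sP(G_j)\le(tj+1)j/(\ell\Gamma^j)$, and almost surely only finitely many $G_j$ occur.

If $k_j<\infty$, consider the \emph{affine continuation} of the run. In it, all evaluations from iteration $k_j$ on are answered by the affine map in Eq.~\eqref{eq:affine}, extended to $\R^n$. Let $H_j$ be the event that $k_j<\infty$ and that one of its iterates $\vx_{k_j},\dots,\vx_{k_j+t}$ lies in $U_{j+1}$.

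Condition on the seed, on $\theta_j$, and on all draws of index less than $j$. The registers filled before iteration $k_j$ are then constants, and each later residual can be formed from $\mA_{j+1}$ and $\vb_j$ with $n$ reads. Thus, for $0\le i\le t$, the vector $\hat\vy=(\vx_{k_j+i}-\vz_j)/\eps_j^2$ is the output of a $(tT,Q)$-solver whose length is bounded independently of $j$. If $\vx_{k_j+i}\in U_{j+1}$, then $\|\hat\vy-\mA_{j+1}^{-1}\vb_j\|\le\eps_j^m$. By Eq.~\eqref{eq:budget} and Theorem~\ref{thm:linear}, $\sP(H_j)\to0$. Fatou's lemma now gives, almost surely,
\begin{equation}\label{eq:fatou}
\liminf_{j\to\infty}\frac1j\,\#\{i<j:H_i\text{ occurs}\}=0.
\end{equation}

\emph{The order.} Fix an outcome for which both almost sure statements hold. Suppose that $r_k\to0$ and $r_{k+1}\le\Lambda r_k$ with $\Lambda\ge1$. Then every $k_j$ is finite. We claim that $\limsup_j k_j/j\ge t$.

Suppose not. For all large $j$ we then have $k_j\le tj$ and $G_j$ fails, so $\norm{\vx_{k_j}-\vz_j}\le e^{-j}\delta_j$. It follows, again for large $j$, that
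\[ \norm{\vx_{k_j+i}-\vz_j}\le\Lambda^t(e^{-j}\delta_j+4\delta_j^4)+4\delta_j^4<\delta_j/2\qquad(0\le i\le t). \]
During these iterations the run therefore agrees with its affine continuation, up to and including its first iterate in $U_{j+1}$. Hence $k_{j+1}>k_j+t$ unless $H_j$ occurs. Eq.~\eqref{eq:fatou} gives $\limsup_jk_j/j\ge t$, a contradiction. This proves the claim.

The iterate of index $k_j-1$ lies outside $U_j$, so $r_{k_j-1}\ge\delta_j/2$ and $\ln(1/r_{k_j-1})\le2\ell\Gamma^j+1$. By the claim, $\liminf_k(\ln(1/r_k))^{1/k}\le\Gamma^{1/t}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm:lower} and Fubini's theorem, Eq.~\eqref{eq:budget} bounds every local order by $(12t(q+1)+16)^{1/t}$.

For (a), fix $t$ such that this bound is less than $\rho$. Then Eq.~\eqref{eq:budget} must fail, so $T=\Omega(n^\omega)$. Algorithm~\ref{alg} with $p=1$ gives the converse.

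For (b), the lower estimate is Theorem~\ref{thm:upper} with $p=\lceil I(n)/n^2\rceil$. For the upper estimate, Eq.~\eqref{eq:budget} holds with some $t=n^{3(\omega-2)/(3+2\omega)-o(1)}$, and then $\ln\rho_*=O(\ln n/t)$.

Part (c) follows from (a) if $\omega=2$, and from (b) otherwise.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For methods that apply Jacobian information to a bounded number of vectors per iteration, every dimension-free order costs as much as Newton's method, up to a factor $n^{o(1)}$. At the cost of the greedy Broyden's method, the order $1+n^{-1/4-o(1)}$ is attainable, but the best order tends to one unless $\omega=2$.

We have not determined the exact exponent in Corollary~\ref{cor}(b), where the two sides differ by a factor of at most $5/2$. Our lower bound also does not cover arbitrary arithmetic programs, since $n^2$ reads suffice to move the whole Jacobian into the uncharged vector registers. Finally, the hard maps are $C^2$, and the analytic case remains open.

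\appendix

\section{Auxiliary Theorems}

A tensor over a field $\sK$ has \emph{border rank} at most $R$ if it is the reduction of a tensor with entries in $\sK[[\tau]]$ whose rank over $\sK((\tau))$ is at most $R$. Border rank does not increase under linear substitutions in the three arguments. Nor does it increase under \emph{degeneration}, that is, such substitutions over $\sK((\sigma))$ followed by reduction at $\sigma=0$. See \cite[Chapter 15]{bcs} for these facts and for the next theorem.

\begin{thm}[Sch\"onhage \cite{schonhage}]\label{thm:partial}
Let $\sK$ have characteristic zero and let $\Pi\subseteq\{1,\dots,h\}^2$. The partial matrix product
\[ \sum_{(i,j)\in\Pi}\ \sum_{\alpha=1}^d x_{ij}\,u_{j\alpha}\,v_{i\alpha} \]
has border rank at least $(d\,|\Pi|)^{\omega/3}$.
\end{thm}

We also use three facts from \cite[Chapter 2]{bpr}. Projections of semialgebraic sets are semialgebraic. The real Puiseux series in a positive infinitesimal form a real closed field. A first-order sentence with real coefficients that holds over $\R$ also holds over that field.

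\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:step}}

The Neumann series shows that $\mB_k$ is invertible with $\|\mB_k^{-1}\|\le c/(1-\beta)$. We have
\[ \vx_{k+1}-\vx^*=\mB_k^{-1}\big[(\mB_k-\mJ_*)(\vx_k-\vx^*)-\big(\mF(\vx_k)-\mJ_*(\vx_k-\vx^*)\big)\big]. \]
Integrating Assumption~\ref{ass:lip} along the segment from $\vx^*$ to $\vx_k$ bounds the second term in brackets by $Mr_k^2/2$. \qed

\subsection{Proof of Lemma~\ref{lem:formal}}

Since the conclusion of Theorem~\ref{thm:linear} fails, there is a sequence $\eps\to0$, with associated matrices $\mA_0$ and solvers, along which the success probability is bounded below. Each solver has at most $3^S$ computation paths. Apart from the values of the constants and the names of the registers, there are only finitely many paths of length at most $S$. After passing to a subsequence, one fixed program without tests, with varying constants, therefore succeeds on sets of probability at least some $\eta>0$.

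Let $\zeta$ consist of $\eps$, $\mA_0$ and these constants. Represent each register by a numerator and a denominator in $\R[\zeta,\mE,\vb]$, using the rules for fractions without cancellation. Let $g$ be the product of $\det\mA$ and all the denominators. Over any extension field of $\R$, we have $g\ne0$ exactly when $\mA$ is invertible and the program makes no division by zero. In that case
\[ \hat\vy-\mA^{-1}\vb=\vp/g \]
for a fixed vector of polynomials $\vp$. For given $\zeta$, let $|\vp|$ and $|g|$ be the Euclidean norms of their coefficients as polynomials in $(\mE,\vb)$.

For polynomials of bounded degree, the coefficient norm is at most a constant times the supremum over any set of probability at least $\eta$. Otherwise, by compactness, some polynomial of norm one would have absolute value at most $\xi$ with probability at least $\eta$, for every $\xi>0$. This is impossible because its zero set is null. Along our sequence we thus have, for a constant $C$,
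\begin{equation}\label{eq:semi}
|g|^2>0,\qquad|\vp|^2\le C\eps^{2m}|g|^2,\qquad\norm{\mA_0-\mI_n}\le\tfrac12.
\end{equation}

These conditions on $\zeta$ are semialgebraic. The set of $\eps>0$ for which they can be met is semialgebraic and accumulates at zero, so it contains an interval $(0,\eps_0)$. By transfer, they can be met over the Puiseux series, with $\eps$ equal to the variable. The finitely many series involved lie in $\R((\tau))$, where $\tau^\kappa=\eps$ for some $\kappa$.

The third condition in Eq.~\eqref{eq:semi} shows that $\mA_0$ has entries in $\R[[\tau]]$ and an invertible constant term. The order in $\tau$ of a polynomial in $(\mE,\vb)$ is the least order of its coefficients. The first two conditions therefore show that $g\neq0$ and that $\vp/g$ has order at least $m\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:stationary}}

Let $\mX\in\gT_\alpha^i$. We show, by induction over the steps, that the derivation $\partial_{\mX}$ annihilates every vector register filled before read $i+1$ of run $\alpha$, and all vector registers if $i=N$. It annihilates $\vb_\alpha$ and the constants, and vector operations preserve this property. For a read of index $j\le i$, the induction hypothesis gives $\partial_{\mX}\vc_{\alpha j}=\bm0$, so
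\[ \partial_{\mX}(\vc_{\alpha j}^\top\vw)=\vc_{\alpha j}^\top\partial_{\mX}\vw=0. \]
This completes the induction and shows that $\gT_\alpha^i$ is stationary.

The space $\ker L_\alpha$ is defined by the $n$ equations $(\partial_{\mX}\mA)\vy_\alpha=\bm0$. They have the form $\vc^\top\partial_{\mX}\vw=0$, where the nonzero entries of $\vc$ are entries of $\vy_\alpha$. By Eq.~\eqref{eq:dy}, $\ker L_\alpha$ is stationary. For an intersection of stationary spaces, take the union of the sets $\gC$.

Finally, let $\mX\in(\gT_\alpha^N)^\circ$ and let $\hat\vy_\alpha$ be the output of run $\alpha$. Then $\partial_{\mX}\hat\vy_\alpha=\bm0$, so $\eps L_\alpha(\mX)=\partial_{\mX}(\hat\vy_\alpha-\vy_\alpha)\in\eps^m\gO^n$. \qed

\subsection{Proof of Lemma~\ref{lem:curv}}

Since $\gS^\circ$ is a direct summand, the restriction of $\vz^\top L_\alpha$ to $\gS^\circ$ extends to a functional $\mX\mapsto\sum\lambda_{ij}X_{ij}$ with all $\lambda_{ij}\in\tau^l\gO$. The difference of the two functionals vanishes on $\gS$, so it is a linear combination of the equations defining $\gS$. Hence there is $\vmu=\sum_{\vc\in\gC}\gamma_{\vc}\vc$, with $\gamma_{\vc}\in\sF$, such that
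\[ (\vz^\top\mA^{-1})_i\,(\vy_\alpha)_j=\vmu^\top\partial_{ij}\vw+\lambda_{ij}\qquad\text{for all }i,j. \]
Apply $\partial_{\mY}$, then multiply by $X_{ij}$ and sum over $i,j$. Because $\mX\vy_\alpha=\bm0$, the left side becomes
\[ \vz^\top\mA^{-1}\mX\,\partial_{\mY}\vy_\alpha=-\eps\,\vz^\top\mA^{-1}\mX L_\alpha(\mY). \]
Because $\partial_{\mY}\vc=\bm0$ for $\vc\in\gC$, the right side becomes
\[ \sum_{\vc\in\gC}(\partial_{\mY}\gamma_{\vc})\,\vc^\top\partial_{\mX}\vw+\vmu^\top\vw''[\mX,\mY]+\sum_{i,j}X_{ij}\,\partial_{\mY}\lambda_{ij}. \]
The first sum vanishes since $\mX\in\gS$. The last lies in $\tau^l\gO$ since $\mX$ and $\mY$ have entries in $\gO$. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

(i) Let $\mY_1,\dots,\mY_r$ with $L_0(\mY_l)=\eps^a\vu_l$ witness $f(i,D,a)=r$, and let $\lambda(\mX)=0$ be the additional equation. If all $\lambda(\mY_l)$ vanish, there is nothing to prove. Otherwise reorder so that $\lambda(\mY_r)$ has the least order in $\tau$. The quotients $\lambda(\mY_l)/\lambda(\mY_r)$ then lie in $\gO$, and the matrices $\mY_l-(\lambda(\mY_l)/\lambda(\mY_r))\mY_r$ with $l<r$ witness $f(i+1,D,a)\ge r-1$.

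(ii) The space $\gS=\gT_1^*\cap\dots\cap\gT_K^*$ has codimension at most $n^2/32$ by Eq.~\eqref{eq:sizes}. Its equations have coefficients in $\sK_0((\tau))$, where $\sK_0=\R(\mE,\vb_1,\dots,\vb_K)$. The reductions of its elements with entries in $\sK_0[[\tau]]$ therefore form a space $\gX_0\subseteq\sK_0^{n\times n}$ of dimension at least $31n^2/32$.

Since $\dim\gX_0\le\sum_j\dim(\gX_0\ve_j)$, there are an index $j$ and such elements $\mY_1,\dots,\mY_h$ for which the vectors $\bar\mY_l\ve_j$ are independent. Some $h\times h$ minor of the matrix with columns $\bar\mY_l\bar\mA_0^{-1}\vb_0$ is then a nonzero polynomial in $\vb_0$, as we see by substituting $\vb_0=\bar\mA_0\ve_j$. Hence the vectors $L_0(\mY_l)\in\gO^n$ have independent reductions.

(iii) By the Smith normal form, there is a basis $\vu_1,\dots,\vu_n$ of $\gO^n$ such that $L_\alpha(\gS^\circ)$ is generated by $\lambda_1\vu_1,\dots,\lambda_n\vu_n$, with $\lambda_l\in\gO$ possibly zero. At most $\nu_\alpha(\gS,a)$ of the $\lambda_l$ divide $\eps^a$. The others lie in $\tau\eps^a\gO$, and the corresponding vectors of the dual basis have the required property. \qed

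\subsection{Proof of Lemma~\ref{lem:gap}}

Suppose that $f(i,D+d,a)\ge h$ and $f(i,D,a+1)\le n-h$. We derive a contradiction with Eq.~\eqref{eq:sizes}.

\emph{The Hessians have small rank.} The entries of $\mA$ and the constants have zero Hessian. If $g=g_1g_2$, then
\[ g''[\mX,\mY]=g_1\,g_2''[\mX,\mY]+g_2\,g_1''[\mX,\mY]+\partial_{\mX}g_1\,\partial_{\mY}g_2+\partial_{\mX}g_2\,\partial_{\mY}g_1. \]
For a quotient $g_1=g/g_2$, solve this identity for $g_1''$. Sums and differences introduce no new forms. Thus the Hessians of all matrix registers lie in the $\sF$-span of at most $2s$ bilinear forms of rank one. The trilinear form $(\mX,\mY,\vmu)\mapsto\vmu^\top\vw''[\mX,\mY]$ therefore has rank at most $2s$ over $\sF$.

\emph{They contain $d$ products with the same matrix.} Let $\alpha$ and $\beta$ range over $D+1,\dots,D+d$. Put
\[ \gS_\alpha=\gT_\alpha^i\cap\gT_1^*\cap\dots\cap\gT_D^*,\qquad\gS_*=\gT_1^*\cap\dots\cap\gT_{D+d}^*. \]
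Since $f(i,D+d-1,a)\ge f(i,D+d,a)\ge h$, symmetry gives matrices
\[ \mY_{\alpha l}\in\Big(\gS_\alpha\cap\bigcap_{\beta\ne\alpha}\gT_\beta^*\Big)^{\circ},\qquad L_\alpha(\mY_{\alpha l})=\eps^a\vu_{\alpha l}\qquad(1\le l\le h), \]
where $\vu_{\alpha1},\dots,\vu_{\alpha h}\in\gO^n$ have independent reductions. Every $\mY_{\beta l}$ lies in every $\gS_\alpha^\circ$, and $L_\alpha(\mY_{\beta l})=\bm0$ for $\beta\ne\alpha$.

Since $\nu_\alpha(\gS_\alpha,a+1)\le n-h$, Lemma~\ref{lem:count}(iii) gives $\vz_{\alpha1},\dots,\vz_{\alpha h}\in\gO^n$ with independent reductions and $\vz_{\alpha j}^\top L_\alpha(\gS_\alpha^\circ)\subseteq\tau\eps^{a+1}\gO$. Let $\vmu_{\alpha j}$ be the corresponding vectors from Lemma~\ref{lem:curv}. We have $\gS_*\subseteq\gS_\alpha\cap\ker L_\alpha$, so for all $\mX\in\gS_*^\circ$,
\begin{equation}\label{eq:tensor}
-\eps^{-a-1}\vmu_{\alpha j}^\top\vw''[\mX,\mY_{\beta l}]\equiv
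\begin{cases}\vz_{\alpha j}^\top\mA^{-1}\mX\vu_{\alpha l}&\text{if }\beta=\alpha,\\ 0&\text{if }\beta\ne\alpha\end{cases}
\pmod{\tau\gO}.
\end{equation}

Let $\gX\subseteq\sK^{n\times n}$ be the reduction of $\gS_*^\circ$. Its codimension is at most $K(N+n)\le n^2/32$. Let $\mathcal U_\alpha$ and $\mathcal V_\alpha$ be the $h$-dimensional spaces spanned by the reductions of the $\vu_{\alpha l}$ and of the $\mA^{-\top}\vz_{\alpha j}$, respectively. Letting $\mX$ run through a basis of $\gS_*^\circ$ in Eq.~\eqref{eq:tensor} shows that the tensor
\[ \sum_\alpha\vv_\alpha^\top\mX\vu_\alpha\qquad(\mX\in\gX,\ \vu_\alpha\in\mathcal U_\alpha,\ \vv_\alpha\in\mathcal V_\alpha) \]
has border rank at most $2s$ over $\sK$.

\emph{These products contain a partial matrix product.} Since $\sK$ is infinite, there are $\mP_1,\mP_2\in\sK^{h\times n}$ such that $\mP_1$ is injective on every $\mathcal V_\alpha$ and $\mP_2$ is injective on every $\mathcal U_\alpha$. The space
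\[ \mathcal Z=\{\mZ\in\sK^{h\times h}:\mP_1^\top\mZ\mP_2\in\gX\} \]
has dimension at least $h^2-n^2/32\ge n^2/32$. Substitute $\mX=\mP_1^\top\mZ\mP_2$, and use $\mP_1\vv_\alpha$ and $\mP_2\vu_\alpha$ as coordinates. The tensor becomes $\sum_\alpha\vv_\alpha^\top\mZ\vu_\alpha$, with $\mZ\in\mathcal Z$ and unrestricted $\vu_\alpha,\vv_\alpha\in\sK^h$.

Order the positions $(j,l)$ of an $h\times h$ matrix by the weight $hj+l$. Take an echelon basis of $\mathcal Z$, whose first nonzero entries equal one and occupy distinct positions. Let $\Pi$ be the set of these positions. Multiply coordinate $j$ of each $\vv_\alpha$ by $\sigma^{hj}$, coordinate $l$ of each $\vu_\alpha$ by $\sigma^l$, and the basis matrix with first position $(j,l)$ by $\sigma^{-hj-l}$. All resulting powers of $\sigma$ are nonnegative, and at $\sigma=0$ only the first entry of each basis matrix survives.

This is a degeneration to the tensor of Theorem~\ref{thm:partial} with $|\Pi|\ge n^2/32$. Hence $2s\ge(dn^2/32)^{\omega/3}$, contrary to Eq.~\eqref{eq:sizes}. \qed

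\begin{thebibliography}{99}\small
\bibitem{abelson} H. Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM}, 27, 1980.
\bibitem{andrews} R. Andrews. On matrix multiplication and polynomial identity testing. \emph{FOCS}, 2022. arXiv:2208.01078.
\bibitem{bpr} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Second edition, Springer, 2006.
\bibitem{bs} W. Baur and V. Strassen. The complexity of partial derivatives. \emph{Theoret. Comput. Sci.}, 22, 1983.
\bibitem{brent} R. P. Brent. Some efficient algorithms for solving systems of nonlinear equations. \emph{SIAM J. Numer. Anal.}, 10, 1973.
\bibitem{broyden} C. G. Broyden. A class of methods for solving nonlinear simultaneous equations. \emph{Math. Comp.}, 19, 1965.
\bibitem{bcs} P. B\"urgisser, M. Clausen and M. A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
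\bibitem{dem} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem{lazy} N. Doikov, E. M. Chayti and M. Jaggi. Second-order optimization with lazy Hessians. \emph{ICML}, 2023.
\bibitem{fr} H. Fischer and K. Ritter. An asynchronous parallel Newton method. \emph{Math. Programming}, 42, 1988.
\bibitem{gay} D. M. Gay. Some convergence properties of Broyden's method. \emph{SIAM J. Numer. Anal.}, 16, 1979.
\bibitem{gsw} A. Griewank, S. Schlenkrich and A. Walther. Optimal $r$-order of an adjoint Broyden method without the assumption of linearly independent steps. \emph{Optim. Methods Softw.}, 23, 2008.
\bibitem{kmt} J. Kumada, N. Marumo and A. Takeda. Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence. arXiv:2612.45875.
\bibitem{kung} H. T. Kung. A bound on the multiplicative efficiency of iteration. \emph{J. Comput. System Sci.}, 7, 1973.
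\bibitem{li} B. Li. Semidirect sums of tensors and the matrix multiplication exponent. arXiv:2611.04175.
\bibitem{lyz} D. Lin, H. Ye and Z. Zhang. Explicit superlinear convergence rates of Broyden's methods in nonlinear equations. arXiv:2109.01974.
\bibitem{block} C. Liu, C. Chen, L. Luo and J. C. S. Lui. Block Broyden's methods for solving nonlinear equations. \emph{NeurIPS}, 2023.
\bibitem{liuluo} C. Liu and L. Luo. Randomized quasi-Gauss--Newton methods for solving general nonlinear equations. arXiv:2608.27084.
\bibitem{openai} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
\bibitem{pt} M. P\u{a}tra\c{s}cu and M. Thorup. Higher lower bounds for near-neighbor and further rich problems. \emph{SIAM J. Comput.}, 39, 2009.
\bibitem{rn} A. Rodomanov and Y. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. \emph{SIAM J. Optim.}, 31, 2021.
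\bibitem{schonhage} A. Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.}, 10, 1981.
\bibitem{shamanskii} V. E. Shamanskii. A modification of Newton's method. \emph{Ukrainian Math. J.}, 19, 1967.
\bibitem{shamir} O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
\bibitem{strassen} V. Strassen. Gaussian elimination is not optimal. \emph{Numer. Math.}, 13, 1969.
\bibitem{ylz} H. Ye, D. Lin and Z. Zhang. Greedy and random Broyden's methods with explicit superlinear convergence rates in nonlinear equations. arXiv:2110.08572.
\end{thebibliography}

\end{document}
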